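# Lower Bounds for PAC-Learning Markov Models with Distinguishable Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-merging algorithms learn a Probabilistic Deterministic Finite Automaton (PDFA) at a cost polynomial in its size and in $1/\mu$, where $\mu$ is the distinguishability of its states. Gavaldà, Keller, Pineau and Precup proposed such an algorithm for learning Hidden Markov Models (HMMs). We ask whether its guarantee can be extended to HMMs with distinguishable states, with error measured in total variation. We construct minimal binary HMMs with $n$ states, inverse-polynomial distinguishability and transition matrices of constant condition number whose statistical query complexity is $2^{\Omega(\sqrt n)}$. If noisy parity is hard, no polynomial-time algorithm learns an evaluator for them. Under the same assumption, we find the optimal dependence on $\mu$ for well-conditioned layered HMMs in which any $r$ states of a layer are jointly $\mu$-distinguishable by their emissions. For a fixed width $w$ divisible by four and at least $2r+2$ letters, the best exponent of $1/\mu$ in the sample size of a polynomial-time learner is $\Theta(w/r)$.

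## 1 Introduction

Hidden Markov Models are usually fitted by local search, which gives no guarantee on the result. Gavaldà et al. (2006) suggested another route: approximate the HMM by a PDFA, and learn the PDFA by splitting and merging states. Their analysis assumes a deterministic target in which the futures of any two states differ by at least $\mu$. About $\mu^{-2}$ visits then suffice to decide whether a candidate state is new.

One would like to place this assumption on the HMM itself. If the hidden states are distinguishable, can the model be learned at a cost polynomial in $1/\mu$? There are reasons to hope so. The classical hard instances (Kearns et al., 1994; Mossel and Roch, 2006) have states that look alike. Moreover, distinct emission distributions and a nonsingular transition matrix make an ergodic HMM identifiable (Alexandrovich et al., 2016).

We show that the answer is negative for statistical query algorithms, and for all algorithms with efficiently evaluable hypotheses if noisy parity is hard. This remains true when the alphabet is binary, all states are equally frequent, no state is redundant, and the transition matrix has constant condition number (Theorem 2).

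We then measure the loss on layered models with $w$ states per layer. Under the same assumption, the exponent of $1/\mu$ must grow linearly with $w$. If any $r$ states are jointly distinguishable, the exponent must be of order $w/r$ (Theorem 3), and a spectral algorithm attains this order (Theorem 4). The case $r=2$ is pairwise distinguishability by the next observation. The case $r=w$ is the usual rank condition of spectral learning.

The main tool is a transformation of HMMs (Theorem 1). It separates all emission distributions by an inverse-polynomial amount and keeps the transitions well conditioned, yet the added observations are exponentially close to being independent of the original process.

## 2 Background

An HMM has a finite state set, an alphabet $\Sigma$ of size $k$, an initial distribution, a transition matrix $T$ and an emission matrix $O$. At time $t$, the state $S_t$ emits $X_t$ according to $O(S_t,\cdot)$ and independently moves according to $T(S_t,\cdot)$. We use two ways of producing finite trajectories.

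- A *homogeneous* HMM of expected length $L$ stops with probability $1/L$ after each observation.
- A *layered* HMM of width $w$ and length $\ell$ has $w$ states at each of the times $1,\dots,\ell$. Its matrices $T_t$ and $O_t$ may depend on $t$.

We write $s_{\min}$ for the least singular value and $\|\cdot\|$ for the spectral norm.

**Definition 1.** *An emission matrix $O$ is $(r,\mu)$-distinguishable if $\|vO\|_\infty\ge\mu\|v\|_\infty$ for every real row vector $v$ that sums to zero and has at most $r$ nonzero entries.*

For $r=2$, this says that any two rows of $O$ are at $L_\infty$ distance at least $\mu$. In a homogeneous HMM, the one-letter trajectory $a$ has probability $O(s,a)/L$ from state $s$. Hence $(2,\mu)$-distinguishability implies distinguishability $\mu/L$ in the exact sense of Gavaldà et al., which is the $L_\infty$ distance between distributions of complete trajectories. For larger $r$, Definition 1 is a form of the robust Kruskal rank of Bhaskara et al. (2014).

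**Definition 2.** *For $2\le r\le w$ and $\mu,\kappa\in(0,1]$, the class $\mathcal C(w,r,k,\ell,\mu,\kappa)$ consists of the layered HMMs of width $w$ and length $\ell$ over $k$ letters such that every $O_t$ is $(r,\mu)$-distinguishable and every matrix $\Pi_t(s,s')=\Pr[S_t=s,S_{t+1}=s']$ has $s_{\min}(\Pi_t)\ge\kappa/w$.*

When all states are equally likely, the last condition reads $s_{\min}(T_t)\ge\kappa$.

A learner receives independent trajectories from a target distribution $P$. With probability at least $2/3$, it must output a distribution $Q$ with total variation distance $\mathrm{TV}(P,Q)\le\varepsilon$. An efficient learner must present $Q$ as an *evaluator*, that is, a polynomial-time program computing $Q(x)$ (Kearns et al., 1994). PDFAs and HMMs are examples. Real parameters are handled to polynomially many bits, and we omit the resulting exponentially small errors.

Our lower bounds use the fixed error $\varepsilon_0=10^{-4}$. By Pinsker's inequality, they also hold for a small constant Kullback–Leibler error. They do not concern $L_\infty$ error, for which the empirical distribution already suffices.

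With unlimited computation, a polynomial sample is enough whatever the value of $\mu$ (Abe and Warmuth, 1992). A lower bound must therefore restrict the learner. We use two standard restrictions.

A *statistical query* learner with tolerance $\tau$ sees no trajectories. It submits functions $f$ from trajectories to $[0,1]$, and receives $E_Pf$ with an adversarial error of at most $\tau$ (Kearns, 1998). The standard PAC algorithms for PDFAs can be put in this form (Balle et al., 2013).

The *noisy parity assumption* (see Blum et al., 1993) concerns examples $(A,\langle u,A\rangle+\eta)$. The secret $u\in\mathbb F_2^\nu$ is uniform, and each example has a fresh uniform $A\in\mathbb F_2^\nu$ and a fresh bit $\eta$ with $\Pr[\eta=1]=1/4$. The assumption is that no randomized polynomial-time algorithm distinguishes such examples from uniformly random ones with constant advantage for all large $\nu$.

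## 3 Separating states without revealing them

An arbitrary small perturbation of a hard model separates its states, but it may also expose them to a learner with polynomially many samples. We instead attach to the state an angle that moves randomly on a circle. Each original state confines the angle to its own grid, so the angle determines the state. The observations carry only low frequencies of the angle, and at low frequencies all grids look the same.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$ for $\theta\in\mathbb R/\mathbb Z$. The Fejér kernel
$$F_B(\theta)=\sum_{|j|<B}(1-|j|/B)\,e(j\theta)$$
is even and nonnegative, and has integral 1. An *$m$-grid* is a set of $m$ equally spaced points of $\mathbb R/\mathbb Z$. For any $m$-grid and any trigonometric polynomial $f$ of degree less than $m$,
$$\frac1m\sum_{\theta\in\text{grid}}f(\theta)=\int_0^1 f. \tag{1}$$

Let $M$ be a binary HMM with states $1,\dots,N$ (in each layer, if it is layered). Assume that its initial distribution is uniform and that its transition matrices are doubly stochastic with $s_{\min}\ge1/2$. Choose integers $m\ge1$ and $r\ge2$, and reals $\beta\in(0,1]$ and $\rho\in(0,1/2]$. Put
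$$D=\lfloor r/2\rfloor,\qquad K=2D+1,\qquad B=\lceil 2m/3\rceil,$$
and let $J\ge0$ be an integer with $JD\le m/3$.

The *masked model* $M'$ has the $n=Nm$ states $s=(q,i)$, where $1\le q\le N$ and $i\in\mathbb Z_m$. Its initial distribution is uniform. The angle of $s$ is
$$\theta_s=\frac{i+1/4+o_q}{m},\qquad o_q=\frac{q}{64N}.$$
An observation is a pair $(a,z)$, where $a$ is a letter of $M$ and $z\in\mathbb Z_K$ is a *tag*. Suppressing the time index, we set
$$T'(s,s')=T(q,q')\,\frac{G(\theta_s-\theta_{s'})}{m},\qquad G=1-\rho+\rho F_B,$$
$$O'(s,(a,z))=O(q,a)\,E(\theta_s,z),\qquad E(\theta,z)=\frac{1-\beta+\beta F_{D+1}(\theta-z/K)}{K}.$$
By (1), $O'$ is stochastic and $T'$ is doubly stochastic. The components $q$ and $a$ evolve exactly as in $M$.

The *reference tags* are the tags produced by the same rules when the angle stays on one fixed $m$-grid. They are the output of an $m$-state HMM that does not depend on $M$.

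**Theorem 1.** *The masked model has the following properties.*

1. *Every transition matrix has $s_{\min}(T')\ge\rho/8$.*
2. *Every emission matrix is $(r,\mu)$-distinguishable with $\mu=\beta/(3r^2(32n)^{r-1})$.*
3. *A trajectory of $M'$ of length $\ell$ is within total variation distance $\ell\beta(2\beta\rho)^J$ of a trajectory of $M$ paired with independent reference tags.*

*Proof.* (1) The Fourier coefficients of $G$ are $g_0=1$ and $g_j=\rho\max(0,1-|j|/B)$ for $j\ne0$. For $0\le j<m$, consider the space of functions $(q,i)\mapsto f(q)\,e(j\theta_{(q,i)})$. These $m$ spaces are mutually orthogonal and span all functions on the states. Averaging over the grid of $q'$ retains only the frequencies of $G$ that are congruent to $j$ modulo $m$, so
$$\frac1m\sum_{i'}G(\theta_s-\theta_{s'})\,e(j\theta_{s'})=e(j\theta_s)\,\bigl(g_j+g_{j-m}\,e(o_{q'}-o_q)\bigr).$$
Thus $T'$ preserves the $j$-th space and acts on $f$ as
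$$g_jT+g_{j-m}\Lambda^{-1}T\Lambda,\qquad \Lambda=\mathrm{diag}(e(o_q)).$$
Since $\|T\|=1$ and $\Lambda$ is unitary,
$$\|\Lambda^{-1}T\Lambda-T\|\le2\|\Lambda-I\|\le\pi/16<1/4.$$
The least singular value of this block is therefore at least $(g_j+g_{j-m})/4$. The sum $g_j+g_{j-m}$ equals 1 for $j=0$. For other $j$ it is at least $\rho(2-m/B)\ge\rho/2$.

(2) Let $v$ be as in Definition 1, and put $\hat v(j)=\sum_s v_s\,e(j\theta_s)$. We have $\hat v(0)=0$. For $0<|j|\le D$,
$$\sum_{a,z}(vO')(a,z)\,e(jz/K)=\beta\Bigl(1-\frac{|j|}{D+1}\Bigr)\hat v(j).$$
Since $2K(D+1)\le3r^2$, it follows that
$$|\hat v(j)|\le 3r^2\,\|vO'\|_\infty/\beta\qquad\text{for }|j|\le D. \tag{2}$$

The angles are distinct multiples of $1/(64n)$, so the points $e(\theta_s)$ are at least $1/(16n)$ apart. Choose $s^*$ with $|v_{s^*}|=\|v\|_\infty$, and set
$$f(\theta)=e(-D\theta)\prod_{s\ne s^*,\ v_s\ne0}\frac{e(\theta)-e(\theta_s)}2.$$
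There are at most $r-1\le2D$ factors in the product. Hence $f$ has degree at most $D$, and the absolute values of its coefficients sum to at most 1. Therefore
$$\|v\|_\infty\,(32n)^{-(r-1)}\le\Bigl|\sum_sv_sf(\theta_s)\Bigr|\le\max_{|j|\le D}|\hat v(j)|.$$
Combining this with (2) proves the claim.

(3) Condition on the state path and the letters of $M$. This fixes the grid used at each time. Generate the angles and tags with independent coins, as follows.

- A transition is a *link* with probability $\rho$, and then uses the kernel $F_B/m$. Otherwise the next angle is uniform on its grid.
- A tag is *informative* with probability $\beta$, and then uses the kernel $F_{D+1}/K$. Otherwise it is uniform.

Given the coins, time splits into maximal runs joined by links. The runs are independent, and each starts at a uniform point of its first grid.

Consider a run with at most $J$ informative tags, and fix values for all its tags. Let $f_t(\theta)$ be the probability of those values from time $t$ to the end of the run, given angle $\theta$ at time $t$. We claim that $f_t$ is given by a trigonometric polynomial that does not depend on the grids. We also claim that its degree is at most $D$ times the number of informative tags from time $t$ to the end of the run.

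This is clear at the last time of the run. At earlier times, $f_t(\theta)$ is the emission factor at time $t$ multiplied by
$$\frac1m\sum_{\theta'\in\text{next grid}}F_B(\theta-\theta')\,f_{t+1}(\theta').$$
By induction, the summand has degree at most $B-1+JD\le m-1$ in $\theta'$. By (1), the average equals the convolution $(F_B*f_{t+1})(\theta)$. This does not depend on the grid, and its degree is at most that of $f_{t+1}$. The emission factor adds at most $D$ to the degree if the tag is informative, and nothing otherwise. This proves both claims. By (1) again, averaging over the first grid of the run also gives a value independent of the grids.

Hence, unless some run contains $J+1$ informative tags, the tags have the same conditional distribution as the reference tags. A union bound over the first of these $J+1$ times and the $J$ gaps between them bounds the exceptional probability by
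$$\ell\beta^{J+1}\Bigl(\sum_{g\ge1}\rho^g\Bigr)^J\le\ell\beta(2\beta\rho)^J.\qquad\square$$

For a homogeneous HMM, averaging over the length gives part (3) with $L$ in place of $\ell$.

## 4 A family of hard targets

We apply Theorem 1 to a variant of the noisy parity automaton of Kearns et al. (1994). We make its data bits correlated, so that its transition matrix is nonsingular.

Fix $d\ge2$, let $p=2d+3$, and let $u\in\mathbb F_2^d$. The *raw source* has states $(\varphi,b,x)\in\mathbb Z_p\times\mathbb F_2\times\mathbb F_2$. Its emission depends on the phase $\varphi$:

- phase 0 emits a *label*, which is $b$ flipped with probability $1/4$;
- phases $1,\dots,d+2$ spell the marker $1\,0^{d+1}$;
- the remaining $d$ phases, called *data phases*, emit $x$.

A step from the $j$-th data phase adds $u_jx$ to $b$, and other steps leave $b$ unchanged. Every step then increments $\varphi$ and flips $x$ with probability $1/4$. The transition matrix is a permutation followed by this flip. It is doubly stochastic, with singular values $1$ and $1/2$.

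The *null source*, denoted by $u=*$, has the transitions of $u=0$ and emits independent fair labels.

We mask these sources in the two ways listed in Table 1. In the layered version the time determines the phase, so each raw layer has four states. For that version we assume that $4\mid w$, $2\le r\le w$, $\kappa\le1/16$ and
$$\mu\le\mu_0:=\frac1{3r^2(32w)^{r-1}}.$$

**Table 1.** Parameters of the targets

| | Homogeneous | Layered |
|---|---|---|
| Raw initial state | uniform | phase 0, $(b,x)$ uniform |
| Length | expected length $L=p$ | $\ell=p+1$ |
| $N,\ m$ | $4p,\ 3d$ | $4,\ w/4$ |
| $r,\ J$ | $2,\ d$ | $r,\ \lfloor w/(6r)\rfloor$ |
| $\beta,\ \rho$ | $1,\ 1/4$ | $\mu/\mu_0,\ 8\kappa$ |
| Leakage $\xi$ | $p\,2^{-d}$ | $\ell\,(\mu/\mu_0)^{J+1}(16\kappa)^J$ |

In the homogeneous version we also return to a binary alphabet. Let $\lambda=1/(96p)$. Independently at each time, $(a,z)$ is replaced by $a$ with probability $1-\lambda$, and by the indicator of $z=0$ otherwise. This changes only the emission matrix.

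In either version, let $R_u$ be the distribution of raw trajectories and $P_u$ that of the final target. Let $\Psi$ be the randomized map that attaches independent reference tags and, in the homogeneous version, applies the binary replacement. It does not depend on $u$. Theorem 1(3) gives
$$\mathrm{TV}(P_u,\Psi(R_u))\le\xi\qquad\text{for all }u\in\mathbb F_2^d\cup\{*\}. \tag{3}$$

The next three lemmas hold for both versions.

**Lemma 1.** *Let $u\in\mathbb F_2^d$ and suppose that $\mathrm{TV}(Q,P_u)\le\varepsilon_0$. Then the set $\mathcal A_Q=\{x:Q(x)>P_*(x)\}$ satisfies $P_u(\mathcal A_Q)-P_*(\mathcal A_Q)>7\varepsilon_0$.*

*Proof.* The difference is at least $\mathrm{TV}(Q,P_*)-\varepsilon_0\ge\mathrm{TV}(P_u,P_*)-2\varepsilon_0$. It suffices to show that $\mathrm{TV}(P_u,P_*)\ge1/1024$.

Test whether the sum of the first two labels equals the inner product of $u$ with the data block between them. Given that two labels occur, this holds with probability $5/8$ under $R_u$ and $1/2$ under $R_*$. In the layered version the raw letters are visible, so we are done.

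In the homogeneous version, the length is at least $3p$ with probability at least $1/64$. The first $3p$ raw letters then contain a marker and two labels. The word $1\,0^{d+1}$ can start only in phase 1, because any other 1 is followed by at most $d$ letters before the next marker begins. So the phases can be read from these letters, and the test is a function of them. The binary replacement changes one of these letters with probability at most $3p\lambda=1/32$. The remaining gap is at least $(1/8-2/32)/64=1/1024$. $\square$

**Lemma 2.** *For every function $f$ from raw trajectories to $[0,1]$, and uniform $u\in\mathbb F_2^d$,*
$$E_u\bigl(E_{R_u}f-E_{R_*}f\bigr)^2\le9\,(3/4)^d.$$

*Proof.* Condition on the initial phase and the length. These determine the number $t$ of labels $y_1,\dots,y_t$. Let $A_i$ be the sum of the data blocks between labels 1 and $i$.

The path of $x$ has the same distribution for every source. The value $c$ of $b$ at the first label is uniform and independent of that path. The likelihood ratio of $R_u$ to $R_*$ is therefore
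$$E_c\prod_{i=1}^t\Bigl(1+\tfrac12(-1)^{y_i+c+\langle u,A_i\rangle}\Bigr)=\sum_{|I|\text{ even}}2^{-|I|}(-1)^{y_I+\langle u,A_I\rangle},$$
where $y_I$ and $A_I$ denote sums over $i\in I\subseteq\{1,\dots,t\}$.

Let $I$ be nonempty and of even size. Then $A_I$ is the block just before label $\max I$, plus a function of earlier blocks. Each data bit takes either value with probability at most $3/4$ given the past. So $A_I$ takes each value with probability at most $(3/4)^d$. By Parseval's identity,
$$E_u\Bigl(E_{R_*}\bigl[f\,(-1)^{y_I+\langle u,A_I\rangle}\bigr]\Bigr)^2\le\sum_A\Pr[A_I=A]^2\le(3/4)^d.$$

Now sum over $I$ and average over the initial phase and the length, using the triangle inequality in $L_2(u)$. The root mean square in the statement is at most $(3/4)^{d/2}\,E[(3/2)^t]$.

In the layered version, $t=2$. In the homogeneous version, $\Pr[t\ge i+1]\le(1-1/p)^{ip}\le2^{-i}$, so
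$$E[(3/2)^t]\le1+\tfrac12\sum_{i\ge0}(3/4)^i=3.\qquad\square$$

**Lemma 3.** *Let $\Delta=\lceil\log_2d\rceil$ and $\nu=\lfloor d/\Delta\rfloor$. There is a procedure, running in expected polynomial time per trajectory, that turns noisy parity examples of dimension $\nu$ into independent samples of $R_u$, where $u$ is determined by the secret. It turns uniformly random examples into samples of $R_*$.*

*Proof.* Mark the data positions $\Delta,2\Delta,\dots,\nu\Delta$. Let $u$ contain the secret at these positions and zeros elsewhere.

Values of $x$ at distance $g$ agree with probability $(1+2^{-g})/2$. Hence, given $x$ at a label, the distribution $\pi$ of the next block's marked bits is computable and satisfies
$$\pi(\cdot)\le2^{-\nu}(1+1/d)^\nu<3\cdot2^{-\nu}.$$

Draw the initial phase, the length, and the path of $x$ up to the first label (or to the end, if there is no label). Draw a uniform bit $c$, and let the first label be $c$ flipped with probability $1/4$. Set $A^{\rm old}=0$. For each further label, proceed as follows.

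1. Request examples $(A,y)$ until one is accepted, accepting each with probability $2^\nu\pi(A+A^{\rm old})/3$.
2. Set the marked bits to $A+A^{\rm old}$. Fill in the other values of $x$ up to this label from their conditional distribution in the two-state Markov chain.
3. Emit the label $c+y$, and set $A^{\rm old}=A$.

After the last label, continue the path of $x$ freely.

Each request is accepted with probability $1/3$, and the accepted marked bits have distribution $\pi$. Acceptance does not depend on the noise in $y$. Finally, $A$ is the sum of the marked blocks since the first label. So the labels have the required distribution for both kinds of examples. $\square$

## 5 Analysis

We first show that an efficient learner must resolve differences as small as the leakage $\xi$.

**Lemma 4.** *Consider a learner that achieves error $\varepsilon_0$ on all targets $P_u$, $u\in\mathbb F_2^d$, of one version.*

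1. *If it uses statistical queries of tolerance $\tau$, where $4\xi\le\tau\le\varepsilon_0$, it makes at least $\tau^2(4/3)^d/54-1$ queries.*
2. *Suppose that $m$ is polynomial in $d$ and that $\xi\to0$ as $d\to\infty$. If the learner runs in time polynomial in $d$ and draws $o(1/\xi)$ trajectories, the noisy parity assumption is false.*

*Proof.* (1) Say that a query $f$ *detects* $u$ if $|E_{P_u}f-E_{P_*}f|>\tau$. In that case, by (3), the function $x\mapsto E f(\Psi(x))$ separates $R_u$ from $R_*$ by more than $\tau/2$. By Lemma 2 and Markov's inequality, a query detects at most a fraction $36(3/4)^d/\tau^2$ of the secrets.

Let the oracle answer $E_{P_*}f$ whenever this is legal. Suppose that the learner makes at most $t$ queries. Fix its coins and run it on these null answers. This determines at most $t$ queries and at most one hypothesis $Q$, independently of $u$. Add the indicator of $\mathcal A_Q$ as one more query.

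If none of the original queries detects $u$, the run on $P_u$ is the same as this run. If it is also successful, the added query detects $u$, by Lemma 1. Averaging over $u$ and the coins gives
$$2/3\le36\,(t+1)(3/4)^d/\tau^2.$$

(2) Given examples of unknown kind, apply Lemma 3 and then $\Psi$, and feed the resulting trajectories to the learner. Enforce the time bounds of the learner and of its evaluator, using default outputs if they are exceeded.

Membership in $\mathcal A_Q$ can be computed, because $P_*$ is an explicit HMM. Using a constant number of fresh samples, estimate the probability of $\mathcal A_Q$ under the simulated distribution and under $P_*$. With probability at least $0.99$, both estimates are accurate to $\varepsilon_0$. Answer "parity" if the first exceeds the second by more than $3\varepsilon_0$.

For parity examples, (3) shows that the whole training sample is within distance $o(1)$ of a sample from $P_u$. So with probability at least $2/3-o(1)$ the learner succeeds, and the true difference then exceeds $7\varepsilon_0-\xi$. For random examples, (3) bounds the true difference by $\xi$, whatever the learner outputs. The test thus has advantage at least $1/2$ for large $d$.

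The expected running time can be made a worst-case bound by truncation, at a small loss in advantage. Finally, $\nu$ takes every large integer value, and $d$ is polynomial in $\nu$. $\square$

**Theorem 2.** *For every $d\ge2$ there is a family of homogeneous binary HMMs, with $n=12d(2d+3)$ states and expected length $O(\sqrt n)$, such that:*

1. *the initial distribution is uniform, and $T$ is doubly stochastic with $s_{\min}(T)\ge1/32$;*
2. *the probabilities $O(s,1)$ differ pairwise by $\Omega(n^{-2})$, so the $L_\infty$ distinguishability on complete trajectories is $\Omega(n^{-5/2})$;*
3. *no member is equivalent to an HMM with fewer states.*

*Every statistical query learner with error $\varepsilon_0$ for this family needs $2^{\Omega(\sqrt n)}$ queries or tolerance $2^{-\Omega(\sqrt n)}$. Under the noisy parity assumption, no learner outputs an evaluator with error $\varepsilon_0$ in time polynomial in $n$.*

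*Proof.* Take the homogeneous targets. Property 1 follows from Theorem 1(1).

For property 2, state $s=(q,i)$ emits 1 with probability
$$(1-\lambda)\,O_{\rm raw}(q,1)+\frac\lambda3\,(1+\cos2\pi\theta_s),\qquad O_{\rm raw}(q,1)\in\{0,\tfrac14,\tfrac34,1\}.$$
If two states have different raw probabilities, the gap is at least $(1-\lambda)/4-\lambda\ge1/5$. Otherwise it equals
$$\frac{2\lambda}3\,\bigl|\sin\pi(\theta_s+\theta_{s'})\bigr|\,\bigl|\sin\pi(\theta_s-\theta_{s'})\bigr|.$$
The fractional part of $m(\theta_s+\theta_{s'})$ lies in $[1/2,17/32]$, so the first sine is $\Omega(1/m)$ in absolute value. The second is $\Omega(1/n)$. Since $n=4pm$, the gap is $\Omega(n^{-2})$.

Property 3 is proved in Appendix A, after Equation (4).

Here $\xi=p2^{-d}$ and $d=\Theta(\sqrt n)$. For large $d$, Lemma 4(1) applies with $\tau=(3/4)^{d/4}$ and gives the query bound. Every polynomial sample size is $o(1/\xi)$, so Lemma 4(2) gives the last claim. $\square$

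**Theorem 3.** *Let $4\mid w$, $2\le r\le w$, $k\ge2r+2$ and $J=\lfloor w/(6r)\rfloor$. Consider learning $\mathcal C(w,r,k,\ell,\mu,\kappa)$ with error $\varepsilon_0$, for even $\ell\ge8$, $\mu\le\mu_0$ and $\kappa\le1/16$.*

1. *A statistical query learner whose tolerance satisfies*
$$4\ell\,(\mu/\mu_0)^{J+1}(16\kappa)^J\le\tau\le\varepsilon_0$$
*makes at least $\tau^2(4/3)^{\ell/2-2}/54-1$ queries.*
2. *Fix $w$, $r$ and $k$. Suppose that a learner runs in time polynomial in $\ell$, $1/\mu$ and $1/\kappa$, and draws $O(\ell^{c_0}\mu^{-c_1}\kappa^{-c_2})$ trajectories, where $c_0,c_1,c_2\ge0$. Under the noisy parity assumption,*
$$c_1\ge J+1>\frac w{6r}\qquad\text{and}\qquad c_2\ge J.$$
*The bound on $c_1$ holds even if the learner only has to work for $\kappa=1/16$.*

*Proof.* The layered targets use $2K\le2r+2$ letters, and their states are equally likely at each time. By Theorem 1, they belong to the class. Part 1 is Lemma 4(1) with $d=\ell/2-2$.

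For part 2, suppose that $c_1<J+1$. Take $\kappa=1/16$ and $\mu=\ell^{-C}$ for a constant $C$. The running time is polynomial in $d$, and the sample bound multiplied by $\xi$ is
$$O\bigl(\ell^{\,c_0+1-C(J+1-c_1)}\bigr).$$
For large $C$ this tends to zero, and so does $\xi$. Lemma 4(2) gives a contradiction. If $c_2<J$, argue in the same way with $\mu=\mu_0$ and $\kappa=\ell^{-C}$. $\square$

The degree of the running time and the exponent $c_0$ may depend arbitrarily on $w$ and $r$. Thus no polynomial amount of extra computation lowers the exponent of $1/\mu$ below $w/(6r)$. The next result shows that this is optimal up to an absolute constant factor.

**Theorem 4.** *The class $\mathcal C(w,r,k,\ell,\mu,\kappa)$ can be learned with error $\varepsilon$ using time and sample size*
$$\Bigl(\frac{kw}{\mu\kappa}\Bigr)^{O(w/r)}\mathrm{poly}(\ell/\varepsilon).$$
*The learner can instead use statistical queries, with the same bound on their number and inverse tolerance.*

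The proof is in Appendix A.

## 6 Illustration

The masking effect is already visible for $m=3$. Here $B=2$ and $F_2(\theta)=1+\cos2\pi\theta$. On the grid $\theta'=(i+c)/3$,
$$\frac13\sum_iF_2(\theta-\theta')\cos2\pi\theta'=\tfrac12\cos2\pi\theta,$$
$$\frac13\sum_iF_2(\theta-\theta')\cos4\pi\theta'=\tfrac12\cos2\pi(\theta-c).$$
The offset $c$, which identifies the original state, is invisible at frequency 1 and appears at frequency 2. For $r=2$, each informative tag raises the frequency by at most one. On a finer grid, the offset therefore appears only after many informative tags, and each costs a factor proportional to $\mu$.

Now take $r=2$ and six letters. The largeness threshold of Gavaldà et al. grows as $\mu^{-2}\log(1/\mu)$. Under the noisy parity assumption, Theorem 3 forces the exponent of $1/\mu$ to be at least 3 at width 24, and at least 11 at width 120.

The bounds also match when the width grows. Let $\mu=1/(384w^2)$, $\kappa=1/16$ and $\ell=w^2$. Theorem 3(1) requires $2^{\Omega(w^2)}$ queries or tolerance $w^{-\Omega(w)}$. Theorem 4 achieves $w^{O(w)}$ for both the number of queries and the inverse tolerance.

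## 7 Discussion and future work

Distinguishability suffices for polynomial-time learning of PDFAs (Clark and Thollard, 2004; Palmer and Goldberg, 2007). Balle et al. (2013) showed that a polynomial dependence on $1/\mu$ is necessary for a class of query algorithms. Our targets are nondeterministic, and for them the degree of that polynomial cannot be bounded independently of the width.

Mossel and Roch (2006) and Hsu et al. (2012) learn HMMs whose transition and emission matrices both have full rank and are well conditioned. Mossel and Roch also embed noisy parity in singular models. Chen and Moitra (2019) prove statistical query lower bounds for mixtures of product distributions, without requiring separated emissions. We know of no earlier hardness result for learning the distribution of an HMM that has both well-conditioned transitions and separated emissions.

Several results concern recovery of the parameters. Bhaskara et al. (2014) prove polynomial identifiability when the robust Kruskal rank is linear in the number of states. Sharan et al. (2017) give a sample lower bound for random walks on dense graphs. Gordon et al. (2024), for mixtures of products, and Pham et al. (2026), for HMMs, obtain separation exponents linear in the number of states.

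Lower bounds for parameter recovery come from different models with nearly equal distributions, and such models do not obstruct PAC-learning. Indeed, mixtures of a fixed number of product distributions over a fixed alphabet are PAC-learnable in polynomial time with no dependence on $\mu$ (Feldman et al., 2008). These are the layered models with $T_t=I$, so Theorem 3(2) needs the hidden state to move.

Hiding structure by matching low-order moments is a familiar device; see, for example, Diakonikolas et al. (2017). The Parseval argument in Lemma 2 follows Blum et al. (1994). The new ingredient is Theorem 1, which maintains the matching along an arbitrary hidden path while keeping every transition matrix well conditioned.

Three questions remain open here. We have not determined the constant in the exponent $\Theta(w/r)$. We do not know whether $2^{\Omega(\sqrt n)}$ is optimal for homogeneous models. Finally, Theorem 3 requires $\mu\le\mu_0$, and $\mu_0$ is exponentially small in $r$. It therefore does not settle the case of growing $r$ with $\mu$ inverse-polynomial in $w$.

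## Appendix A: A matching learning algorithm

We apply the spectral method of Hsu et al. (2012) to windows of
$$h=\lceil(w-1)/(r-1)\rceil=O(w/r)$$
observations. That longer windows increase rank is known from work on identifiability (Bhaskara et al., 2014; Alexandrovich et al., 2016). We prove the quantitative form that we need.

**Lemma 5.** *Consider $h$ consecutive layers of width $w$, with $(r,\mu)$-distinguishable emissions and with $s_{\min}(T_t)\ge\gamma$, where $\gamma\le1$. The matrix $W(s,y)=\Pr[X_1\cdots X_h=y\mid S_1=s]$ has a right inverse whose entries are at most $(2w^4/(\mu\gamma))^h$ in absolute value.*

*Proof.* We first show that $\|vO\|_1\ge\mu\|v\|_\infty$ for every $v$ with at most $r$ nonzero entries. This is clear if there is only one. Otherwise, let $c=\sum_sv_s$. Fix an entry of largest absolute value, and subtract $c$ from another nonzero entry to obtain $v'$. Both $v'$ and $v'O$ sum to zero, so $\|v'O\|_1\ge2\mu\|v\|_\infty$. Now $\|vO\|_1$ is at least $|c|$, and also at least $\|v'O\|_1-|c|$. Averaging these two bounds gives the inequality.

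By duality, any values in $[-1,1]$ prescribed on at most $r$ states are attained by $O\chi$ for some $\chi:\Sigma\to\mathbb R$ with $\|\chi\|_\infty\le r/\mu$.

Say that a space of functions on layer $t$ has *cost* $C$ if each of its members can be written as
$$f(s)=E[\psi(X_t,\dots,X_h)\mid S_t=s],\qquad\|\psi\|_\infty\le C\|f\|_\infty.$$
Suppose that layer $t+1$ has a space $\mathcal F$ of dimension $g$ and cost $C\ge1$ that contains the constants. Let $\mathcal G=T_t\mathcal F$. To start at $t=h$, let $\mathcal G$ be the constants, with $g=C=1$.

The space $\mathcal G$ has dimension $g$ and contains the constants. Choose a set $I$ of $g$ states that maximizes the absolute determinant of a basis of $\mathcal G$ restricted to $I$. By Cramer's rule, $\mathcal G$ has a basis $(f_i)_{i\in I}$ with $f_i(i')=\mathbf 1[i=i']$ on $I$ and $\|f_i\|_\infty\le1$. Necessarily $\sum_if_i=1$. Each $f_i$ is the conditional expectation, given $S_t$, of some $\psi_i(X_{t+1},\dots,X_h)$ bounded by $C\sqrt w/\gamma$.

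Take a set $U\supseteq I$ of $\min(w,g+r-1)$ states, and any function $f:U\to[-1,1]$. For each $i\in I$, choose $\chi_i$ as above so that $O_t\chi_i=f$ on $\{i\}\cup(U\setminus I)$. The function $\sum_i\chi_i(X_t)\,\psi_i$ is bounded by $w^3C/(\mu\gamma)$. Its conditional expectation given $S_t$ is
$$\sum_i(O_t\chi_i)\,f_i.$$
This equals $f$ on $I$ by the choice of basis. It equals $f$ on $U\setminus I$ because $\sum_if_i=1$.

Apply this construction to the indicators of all but one of the states of $U$, and adjoin the constant function. The span has dimension $|U|$ and cost at most
$$1+2(w-1)\frac{w^3C}{\mu\gamma}\le\frac{2w^4C}{\mu\gamma}.$$
After $h$ steps the dimension is $w$. The functions $\psi$ representing the state indicators form the required right inverse. $\square$

Now take a member of $\mathcal C(w,r,k,\ell,\mu,\kappa)$. For $h\le t\le\ell-h$ and $x,y\in\Sigma^h$, define
$$V_t(x,s)=\Pr[X_{t-h+1}\cdots X_t=x,\ S_{t+1}=s],$$
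$$W_t(s,y)=\Pr[X_{t+1}\cdots X_{t+h}=y\mid S_{t+1}=s].$$

The forward and time-reversed transition matrices are obtained from $\Pi_t$ and its transpose by dividing rows by probabilities. Both therefore have $s_{\min}\ge\kappa/w$, and Lemma 5 applies in both directions. Moreover, $V_t$ is the transpose of the reversed window matrix at time $t$, multiplied by $\Pi_t$. It follows that $H_t=V_tW_t$ has rank $w$, and that its $w$-th singular value is at least
$$\alpha=\Bigl(\frac{\mu\kappa}{kw}\Bigr)^{O(h)}. \tag{4}$$

*Proof of Theorem 2, property 3.* Apply (4) to the first $2h$ steps of the target, with $w=n$ and $r=2$. The matrix of probabilities of the complete trajectories $xy$, for $x,y\in\Sigma^h$, is a positive multiple of $H_h$. So it has rank $n$. For an HMM with $n'$ states, this matrix factors through the hidden state and has rank at most $n'$. $\square$

*Proof of Theorem 4.* If $\ell\le2h$, estimate all $k^\ell$ probabilities directly. Otherwise, for $h\le t<\ell-h$, put
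$$A_{t,a}=\mathrm{diag}(O_{t+1}(\cdot,a))\,T_{t+1},\qquad H_{t,a}=V_tA_{t,a}W_{t+1}.$$
The trajectory $x\,a_h\cdots a_{\ell-h-1}\,y$ has probability
$$\Bigl[V_h\Bigl(\prod_tA_{t,a_t}\Bigr)W_{\ell-h}\Bigr](x,y). \tag{5}$$

The entries of $H_t$ and $H_{t,a}$ are probabilities of windows of $2h$ and $2h+1$ observations. Estimate each of them within $\eta/k^h$, by sampling or by a statistical query. The resulting matrices $\hat H_t$ and $\hat H_{t,a}$ have spectral error at most $\eta$.

For $\eta\le\alpha/4$, the top $w$ singular vectors of $\hat H_t$ give matrices $Y_t$ and $Z_t$ with
$$Y_t\hat H_tZ_t=I_w,\qquad\|Y_t\|\le2/\alpha,\qquad\|Z_t\|=1.$$
Define $\hat P$ on the same trajectory by
$$\Bigl[\hat H_hZ_h\Bigl(\prod_tY_t\hat H_{t,a_t}Z_{t+1}\Bigr)Y_{\ell-h}\hat H_{\ell-h}\Bigr](x,y). \tag{6}$$

Below, $\Gamma$ denotes a bound of the form $(kw/(\mu\kappa))^{O(h)}$, which may grow from line to line. Let $C_t=W_tZ_t$. Then
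$$\|Y_tV_tC_t-I\|\le2\eta/\alpha\le1/2.$$
Since $\|V_t\|\le1$ and $\|W_t\|\le\sqrt w$, the matrix $C_t$ is invertible, with
$$\|C_t\|,\ \|C_t^{-1}\|\le\Gamma,\qquad\|C_tY_tV_t-I\|\le\Gamma\eta.$$

Insert $C_t^{-1}C_t$ between the factors of (6). The new factors
$$\hat H_hZ_hC_h^{-1},\qquad C_tY_t\hat H_{t,a}Z_{t+1}C_{t+1}^{-1},\qquad C_{\ell-h}Y_{\ell-h}\hat H_{\ell-h}$$
differ entrywise by at most $\Gamma\eta$ from $V_h$, $A_{t,a}$ and $W_{\ell-h}$, respectively.

The factors of (5) are nonnegative, the entries of $V_h$ sum to 1, and the matrices $\sum_aA_{t,a}$ and $W_{\ell-h}$ are stochastic. Expanding the product and summing over all trajectories therefore gives
$$\|\hat P-P\|_1\le(1+\Gamma\eta)^\ell-1.$$
For $\eta=\varepsilon/(2\Gamma\ell^2)$, this is at most $\varepsilon/\ell$.

It remains to turn $\hat P$ into a distribution. For a prefix $x$, let $\hat P[x]$ be the sum of $\hat P$ over its completions, which is computable by matrix products. Define $P[x]$ in the same way. Let $Q(a\mid x)$ be proportional to $\max(0,\hat P[xa])$, and uniform if all these numbers vanish. Then
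$$P[x]\;\|Q(\cdot\mid x)-P(\cdot\mid x)\|_1\le2\sum_a\bigl|\hat P[xa]-P[xa]\bigr|.$$
Summed over the prefixes of any one length, the right side is at most $2\varepsilon/\ell$. Replacing the conditional distributions one position at a time gives $\|Q-P\|_1\le2\varepsilon$. Thus $\mathrm{TV}(P,Q)\le\varepsilon$, and $Q$ can be evaluated within the stated time. $\square$
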